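\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{opt}[theorem]{Optimization Problem}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{The Weber Problem under Congestion:\\ A Short Proof of the Lange--Daduna Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fleet of trucks which shuttle between a production center and several warehouses and queue for loading and unloading. Lange and Daduna proved that every solution of the Weber problem with demand-weighted distances is a location of the center with maximal throughput. We give a short, self-contained proof. Two locations are first compared on the roads alone, where the comparison is evident. The loading and unloading stations are then inserted one at a time, and a single sum of non-negative terms shows that an insertion preserves the comparison. The argument yields: (i) Throughput is strictly decreasing in the weighted distance. (ii) This holds for all non-decreasing service rate functions. (iii) Monotonicity in the fleet size, on which the original proof relies, is not needed and follows as a by-product.
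\end{abstract}
\underline{Keywords}: Weber problem, facility location, Gordon-Newell network, throughput, likelihood ratio order, single crossing.

\section{Introduction}
We revisit the problem of locating a production center which supplies given warehouses with a finite number of trucks. The trucks lose time on the road and in queues. Shorter roads leave more trucks in the queues, so it is not obvious that the location with the least mean travel time delivers the most goods. Lange and Daduna \cite[Theorem 4.4]{LD22} showed that it does, for every fleet size and all service capacities.

Their proof joins the queues into one subnetwork and then attaches the roads. This calls for a theorem about the subnetwork and for a long comparison of two rational functions. We start with the roads and attach the queues one by one. Then all we need to know about the queues is that each one separately does not slow down when it gets longer. The contributions of this note are:\\
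\textbf{(i)} a proof of the location theorem from the balance equations and one elementary lemma, and\\
\textbf{(ii)} with no further work, the strict ranking of all locations for arbitrary increasing service rates, and\\
\textbf{(iii)} a derivation of strict monotonicity in the fleet size from the same lemma.

\textbf{Structure of the paper.} Section \ref{s:lit} discusses earlier work and the origin of our tools. Section \ref{s:prob} describes the problem. Section \ref{s:model} contains the model, the results and a discussion of the assumptions. The product form is verified in Appendix \ref{s:pre}, and the proofs are given in Appendix \ref{s:proofs}.

\textbf{Conventions:} $\N$ contains $0$. The words increasing and decreasing are used in the weak sense unless we add ``strictly''. Empty products and $0^0$ equal $1$. Power series are formal, so convergence plays no role.

\section{Literature review}\label{s:lit}
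\underline{The Weber problem in closed queueing networks} was studied by Lange and Daduna in \cite{LD09} and \cite{LD22}. The model and the location theorem are theirs. So is the observation that the roads act like one infinite server \cite[Theorem 4.7, Remark 4.8]{LD22}. Their proof \cite[Appendix A.2]{LD22}, the only one known to us, has four steps after the product form:\\
(1) a multinomial summation over the roads,\\
(2) van der Wal's theorem \cite{vdW89} that throughput increases with the population size,\\
(3) a two-parameter family of inequalities between normalization constants, deduced from (2),\\
(4) a rearrangement of a double sum which allows (3) to be applied.\\
Here (1) becomes the rule $e^se^t=e^{s+t}$, and (2)--(4) are replaced by Lemma \ref{lem:insert}.

\underline{Monotonicity of throughput} in product form networks was developed by Shanthikumar and Yao \cite{SY86a,SY86b,SY88}. Theirs is the work closest to ours in method. They represent throughput as the quotient of consecutive terms of a convolution (the ``equilibrium rate'') and study it by likelihood ratio ordering and the closure of log-concavity under convolution. We take the representation and the ordering from them, but do not need the closure theorem. The non-strict location theorem could also be obtained by combining step (1) with the known monotonicity of throughput in the service rates, see \cite{SY86a} and \cite[Theorem 14.B.13]{SS94}. That would move the whole difficulty into the cited result, which we do not use.

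\underline{Likelihood ratio ordering} is preserved by convolution with a log-concave sequence. This is a classical fact of total positivity \cite{Kar68,KS82}, and Lemma \ref{lem:insert} is a strict version of it. We prove it by the single-crossing argument familiar from the theory of monotone likelihood ratios \cite{KR56}. Building a normalization constant one station at a time is Buzen's idea \cite{Buz73}. We claim no novelty for these tools. Our contribution is to arrange them into a direct proof of the location theorem.

\section{Problem description}\label{s:prob}
\underline{Problem setting.} Let $J\ge2$. Warehouse $j\in\{2,\dots,J\}$ lies at $a_j\in\R^2$ and requires $D_j>0$ truck loads per time unit. Put $D=\sum_{j=2}^JD_j$ and $\rho_j=D_j/D$. The center has index $1$, and its position $x\in\R^2$ is to be chosen. Its distance from warehouse $j$ is $d_j(x)=d(a_j,x)\in[0,\infty)$. In \cite{LD22} the function $d$ is convex; we will not need this. Each of $N\ge1$ trucks repeatedly loads at the center, drives to a warehouse, unloads and drives back.

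\underline{The Weber problem} for these data ignores all queueing. It asks for a minimizer of
\begin{equation}\label{eq:h}
h(x):=\sum_{j=2}^J\rho_j\,d_j(x).
\end{equation}

\section{Model and main results}\label{s:model}
\subsection{Details of the model}
Station $j\in\{1,\dots,J\}$ serves trucks in order of arrival and has unlimited waiting room. With $k$ trucks present it completes services at the exponential rate $\mu_j(k)$, where
\begin{equation}\label{eq:rates}
0=\mu_j(0)<\mu_j(1)\le\mu_j(2)\le\cdots.
\end{equation}
This includes the stations with $s_j$ parallel servers in \cite{LD22}, for which $\mu_j(k)=\mu_j\min(k,s_j)$.

A loaded truck is sent to warehouse $j$ with probability $\rho_j$, independently of the past. It then follows the route $1\to ja\to j\to jb\to1$, where $ja$ and $jb$ are the outward lane and the return lane. Travel times are independent and exponential with mean $d_j(x)$; other distributions are treated in Section \ref{s:disc}. The lanes are thus infinite server nodes with rates
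\[
\mu_{ja}(k)=\mu_{jb}(k)=k/d_j(x).
\]
If $d_j(x)=0$, both lanes are omitted and the route is $1\to j\to1$.

Let $TH_j(N;x)$ be the long-run number of trucks unloaded per time unit at warehouse $j$, and let $TH_w(N;x)=\sum_{j=2}^JTH_j(N;x)$.

\begin{opt}\label{opt:loc}
For given $N\ge1$, maximize $TH_w(N;x)$ over $x\in\R^2$.
\end{opt}

\subsection{Main result}
\begin{theorem}\label{thm:main}
For all $N\ge1$ and $x,y\in\R^2$,
\[
TH_w(N;x)>TH_w(N;y)\quad\Longleftrightarrow\quad h(x)<h(y).
\]
Hence, for every $N\ge1$, the solutions of Optimization Problem \ref{opt:loc} are exactly the solutions of the Weber problem.
\end{theorem}
This contains \cite[Theorem 4.4]{LD22} together with the strict inequality established in its proof. Our proof is in Appendix \ref{s:proofs}, and the next section explains the idea.

\subsection{Analysis of the network: Roads first, stations afterwards}
The visit ratios per round trip are
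\begin{equation}\label{eq:eta}
\eta_1=1,\qquad \eta_{ja}=\eta_j=\eta_{jb}=\rho_j,\quad j=2,\dots,J.
\end{equation}
To each node $i$, station or lane, we attach the series
\begin{equation}\label{eq:F}
F_i(z):=\sum_{n\ge0}z^n\prod_{k=1}^n\frac{\eta_i}{\mu_i(k)}.
\end{equation}
The series $F_1,\dots,F_J$ of the stations do not depend on $x$.

\begin{prop}\label{prop:TH}
Define $G(n;x)$ by
\begin{equation}\label{eq:G}
\sum_{n\ge0}G(n;x)\,z^n=e^{2h(x)z}\,F_1(z)\cdots F_J(z).
\end{equation}
Then, for $N\ge1$ and $j=2,\dots,J$,
\[
TH_w(N;x)=\frac{G(N-1;x)}{G(N;x)},\qquad TH_j(N;x)=\rho_j\,TH_w(N;x).
\]
\end{prop}

\begin{rem}
Suppose that $h(x)>0$ and that loading and unloading take no time. Then only the exponential factor remains in \eqref{eq:G}. The throughput is $N/(2h(x))$, so the location with smaller $h$ is better for every $N$. Inserting station $j$ multiplies the series by $F_j$. The better location then has stochastically more trucks at the new station. By \eqref{eq:rates} that station works faster on average, so this location is still the better one for every $N$. Lemma \ref{lem:insert} makes this step precise.
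\end{rem}

\subsection{Determining the number of trucks}
Call $(N,x)$ \emph{feasible} if $TH_j(N;x)\ge D_j$ for $j=2,\dots,J$. The following corollary recovers the separation of the decisions on location and fleet size, cf.\ \cite[Theorem 4.5]{LD22}. Part (i) is the strict form of van der Wal's theorem for this network. Neither part is used to prove Theorem \ref{thm:main}.

\begin{cor}\label{cor:fleet}
\textbf{(i)} For every $x$, $TH_w(N;x)$ is strictly increasing in $N$.\\
\textbf{(ii)} Let $x^*$ minimize $h$, and suppose that a feasible pair exists. Then the least fleet size among all feasible pairs is
$N^*=\min\{N\ge1:TH_w(N;x^*)\ge D\}$,
and $(N,x^*)$ is feasible exactly for $N\ge N^*$.
\end{cor}

\subsection{Discussion of the assumptions}\label{s:disc}
\underline{Distances and admissible sites} enter only through the number $h(x)$. The theorem therefore also applies when the center is restricted to an arbitrary set of sites.

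\underline{General travel times}, including deterministic ones, are covered by insensitivity, as in \cite{LD22}. The result needed is this: if the exponential service times at the infinite server nodes are replaced by arbitrary ones with the same finite means, the stationary distribution of the queue length vector does not change (\cite{BCMP75} for rational Laplace transforms, \cite{Bar76} in general). The throughput of warehouse $j$ is the mean of its service rate under this distribution. So Proposition \ref{prop:TH} and all its consequences remain valid.

\underline{Monotone service rates} cannot simply be dispensed with. The next example shows that the product form alone does not imply the theorem.

\begin{exa}
Take $J=N=2$, Euclidean distance, $\mu_1(1)=\mu_2(1)=\mu_2(2)=1$ and $\mu_1(2)=1/6$. Proposition \ref{prop:TH} needs only positive rates, and $F_1F_2=1+2z+8z^2+\cdots$. With $t=2d_2(x)$ we get
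\[
TH_w(2;x)=\frac{2+t}{8+2t+t^2/2}.
\]
The Weber point $x=a_2$ has throughput $1/4$. A point at distance $1$ from it has the larger throughput $2/7$.
\end{exa}

\section{Conclusion and further research}
The location theorem rests on two facts. The location enters the product form only through the factor $e^{2h(x)z}$, and inserting a station with increasing service rate preserves a throughput comparison. The first fact is no longer available for non-exponential loading times under service in order of arrival. Our argument does not say how far from optimal the Weber point can be in that case.

\appendix
\section{Appendix}
\subsection{Prerequisites from queueing network theory}\label{s:pre}
Consider $N\ge1$ customers on a finite set of nodes with an irreducible routing matrix $r$, where $r(i,i)=0$. The service rates satisfy $\mu_i(0)=0$ and $\mu_i(k)>0$ for $k\ge1$. With $e_i$ denoting the unit vectors, the queue length vector jumps from $n$ to $n-e_i+e_l$ at rate $\mu_i(n_i)r(i,l)$. This Markov chain is finite and irreducible. By the ergodic theorem, the throughput of node $i$ is the stationary mean of $\mu_i(n_i)$. We include the standard verification of the following formula.

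\begin{theorem}[\cite{Jac63,GN67}]\label{thm:GN}
Let $\eta$ be a positive solution of $\eta_i=\sum_l\eta_l\,r(l,i)$. Let $G(N)$ be the coefficient of $z^N$ in $\prod_iF_i(z)$, with $F_i$ as in \eqref{eq:F}. Then node $i$ has throughput $\eta_i\,G(N-1)/G(N)$.
\end{theorem}
\begin{proof}
Put $w(n)=\prod_i\prod_{k=1}^{n_i}\eta_i/\mu_i(k)$, so that $G(N)$ is the sum of $w(n)$ over the states with $N$ customers. For $n_i\ge1$,
\[
w(n)\mu_i(n_i)=\eta_i\,w(n-e_i)=\sum_{l\ne i} w(n-e_i+e_l)\,\mu_l(n_l+1)\,r(l,i).
\]
Summing over the $i$ with $n_i\ge1$ gives the balance equations, so $w/G(N)$ is the stationary distribution. Summing the first equality over the states with $n_i\ge1$ and dividing by $G(N)$ gives the throughput.
\end{proof}

\subsection{Proofs}\label{s:proofs}
\begin{proof}[Proof of Proposition \ref{prop:TH}]
Apply Theorem \ref{thm:GN} with $\eta$ from \eqref{eq:eta}. The lanes have $F_{ja}(z)=F_{jb}(z)=e^{\rho_jd_j(x)z}$, and this expression equals $1$ for omitted lanes. The product over all lanes is $e^{2h(x)z}$. Hence $TH_j(N;x)=\rho_jG(N-1;x)/G(N;x)$, and the $\rho_j$ sum to $1$.
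\end{proof}

For series $U=\sum u_nz^n$ and $U'=\sum u'_nz^n$ with all $u_n\ge0$ and all $u'_n>0$ (primes are labels, not derivatives), write
\[
U\prec U'\qquad\text{if}\qquad \frac{u_0}{u'_0}>\frac{u_1}{u'_1}\ge\frac{u_2}{u'_2}\ge\cdots.
\]

\begin{lem}[Inserting a station]\label{lem:insert}
Let $0=\beta_0<\beta_1\le\beta_2\le\cdots$, and let $F=\sum f_kz^k$ with $f_k=1/(\beta_1\cdots\beta_k)$. If $U\prec U'$, then the coefficients $c_n$ of $UF$ and $c'_n$ of $U'F$ are positive and
\begin{equation}\label{eq:claim}
\frac{c_{N-1}}{c_N}>\frac{c'_{N-1}}{c'_N}\qquad\text{for all }N\ge1.
\end{equation}
Equivalently, $c_n/c'_n$ is strictly decreasing. In particular $UF\prec U'F$.
\end{lem}
\begin{proof}
Positivity follows from $u_0,u'_0>0$. Fix $N\ge1$ and consider the probability vectors
\[
p_k=\frac{f_k\,u_{N-k}}{c_N},\qquad p'_k=\frac{f_k\,u'_{N-k}}{c'_N},\qquad k=0,\dots,N.
\]
Since $\beta_0=0$ and $\beta_kf_k=f_{k-1}$ for $k\ge1$, the two sides of \eqref{eq:claim} are $\sum\beta_kp_k$ and $\sum\beta_kp'_k$.

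By $U\prec U'$, the quotient $p_k/p'_k$ is increasing in $k$ and not constant. Both vectors sum to $1$, so there is an $m\in\{1,\dots,N\}$ with $p_k<p'_k$ for $k<m$ and $p_k\ge p'_k$ for $k\ge m$. Using $\sum(p_k-p'_k)=0$ we obtain
\[
\frac{c_{N-1}}{c_N}-\frac{c'_{N-1}}{c'_N}=\sum_{k=0}^N(\beta_k-\beta_m)(p_k-p'_k).
\]
Every term is non-negative, and the term with $k=0$ is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h(x)<h(y)$. Then $e^{2h(x)z}\prec e^{2h(y)z}$, because the quotient of the $n$-th coefficients is $(h(x)/h(y))^n$. Multiply both series by $F_1,\dots,F_J$ in turn. By \eqref{eq:rates}, Lemma \ref{lem:insert} applies at each step, with $\beta_k=\mu_j(k)/\eta_j$. By Proposition \ref{prop:TH}, inequality \eqref{eq:claim} for the last step reads $TH_w(N;x)>TH_w(N;y)$.

The case $h(x)>h(y)$ is symmetric, and for $h(x)=h(y)$ the throughputs agree by \eqref{eq:G}.
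\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fleet}]
(i) We have $F_1\prec(1+z)F_1$, because the quotient of the $n$-th coefficients is $1/(1+\mu_1(n))$. Multiply both series by $F_2,\dots,F_J$. If $h(x)>0$, multiply also by $e^{2h(x)z}$, for which $\beta_k=k/(2h(x))$. As $J\ge2$, Lemma \ref{lem:insert} is applied at least once. It shows that
\[
\frac{G(N;x)}{G(N;x)+G(N-1;x)}=\frac1{1+TH_w(N;x)}
\]
is strictly decreasing in $N\ge1$.

(ii) Since $TH_j=\rho_jTH_w$ and $D_j=\rho_jD$, the pair $(N,x)$ is feasible if and only if $TH_w(N;x)\ge D$. In that case $(N,x^*)$ is feasible too, by Theorem \ref{thm:main}. So $N^*$ is the least feasible fleet size, and the last assertion follows from (i).
\end{proof}

\end{document}
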